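\documentclass[sigconf,nonacm]{acmart}

\usepackage{amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\def\*#1{\mathbf{#1}}
\newcommand{\PS}{\mathrm{PS}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}

\begin{document}

\title{Can One Explanation Respect Every Monotonicity Axiom? A Price-Sweep Attribution Method for Monotonic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Monotonic models are common in credit scoring, and four axioms have been proposed to make their explanations reflect that monotonicity. Integrated Gradients violates one of them and the baseline Shapley value violates another. Can a single method preserve all four? We construct one. It charges a price for every unit of every feature, finds the most profitable input at that price, and integrates this input over all prices. The method is complete, symmetric and local, gives nothing to dummy features, and is additive over submodels with disjoint features. It needs no derivatives and accepts both continuous and integer features. A grouped version contains the baseline Shapley value as a special case. We also show that additivity cannot be extended to submodels sharing even one feature, and that no linear method with completeness and dummy preserves the axioms even up to constant factors.
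\end{abstract}

\maketitle
\pagestyle{plain}

\section{Introduction}

A lender that relies on a machine learning model has to explain its decisions. The usual tool is an attribution method, which divides a prediction among the input features. The two leading axiomatic methods are Integrated Gradients (IG) \cite{sty} and the baseline Shapley value (BShap) \cite{sn}.

Credit models are often built to be monotonic \cite{gupta,chenye}. Another late payment should raise the predicted risk, and a long delay should raise it more than a short one. Chen \cite{chen} studied four axioms that pass such knowledge from the model to its explanation: demand individual monotonicity (DIM), which comes from cost sharing \cite{fm}, average individual monotonicity (AIM), average weak pairwise monotonicity (AWPM), and average strong pairwise monotonicity (ASPM). The main result of \cite{chen} is that IG preserves all but DIM, while BShap preserves all but ASPM. That paper asks for a method preserving all four, and for a modified Shapley value that handles strong pairwise monotonicity of discrete features. Later work tests IG or BShap against further axioms \cite{chengao,chenguo} but does not supply such a method.

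Our question is therefore the following. \textbf{Does one attribution method preserve all four axioms for every model? How much of linearity can it keep?}

The cost-sharing literature gives partial answers. Together with completeness, ASPM forces proportional attributions when the model is an increasing function of the sum of the features, a property called average cost pricing. Friedman and Moulin \cite{fm} proved that no additive method with the dummy property has both DIM and average cost pricing. Proportional rules escape by giving up dummy (see \cite{ms}), so they blame features that the model ignores. Nonadditive extensions of average cost pricing are known \cite{sprumont,wangzhu,wang}, but they were designed for invariance to the scales of the features, and we know of none that has been shown to preserve the four axioms. For integer features there is the discrete Aumann--Shapley method \cite{moulin}, which is additive and fails DIM.

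The contributions of this paper are as follows.
\begin{enumerate}
\item We define the \emph{price-sweep} method (PS) and prove that it preserves DIM, AIM, AWPM and ASPM simultaneously, for all continuous models and for any mixture of continuous and integer features (Theorem~\ref{thm:main}). It keeps completeness, dummy, symmetry, locality, homogeneity, and additivity over disjoint sets of features.
\item We give a grouped version that extends BShap (Theorem~\ref{thm:group}). For integer features we give a smoothed version that is continuous in the model and interpolates between PS and a Shapley value (Theorem~\ref{thm:smooth}).
\item We strengthen the conflict between DIM, ASPM and additivity that follows from \cite{fm} (Theorem~\ref{thm:imp}). It already appears when a function of a single feature is added to the model. Under full additivity it survives every constant-factor relaxation of the two axioms.
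\end{enumerate}

Several ingredients are borrowed. Maximizing a supermodular set function minus a multiple of cardinality is the classical route to Fujishige's lexicographically optimal base \cite{fujishige} and to the Dutta--Ray egalitarian solution \cite{dr}. PS carries this idea to arbitrary models, whose maximizers need not be unique or nested. Maximizing a model under a size budget is also the idea behind extremal perturbations \cite{fong}. Our completeness proof is an envelope argument, and our DIM proof uses monotone comparative statics in the style of Topkis \cite{topkis}. What we add is the integral of the maximizers as an attribution for general models, together with a rule for ties that respects all the axioms at once.

Section 2 fixes notation. Section 3 defines PS, treats the axioms in turn, and then discusses the variants and the limits of additivity. Section 4 works through examples, and Section 5 lists what remains open.

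\section{Preliminaries}

The feature set $M=\{1,\dots,m\}$ is divided into \emph{continuous} features $C$ and \emph{count} features $J$. Feature $i$ ranges over $X_i=[a_i,b_i]$ if $i\in C$, and over the integers $X_i=\{a_i,\dots,b_i\}$ if $i\in J$, where $a_i<b_i$. A model is a continuous function $f:X\to\R$ on $X=\prod_iX_i$. When all features are counts, every function is a model. The setting of \cite{chen} has $J=\emptyset$. We write $\*e_i$ for the $i$th unit vector, $|\*u|=\sum_iu_i$, $t_+=\max(t,0)$, and $\ind$ for an indicator.

\subsection{Attribution}

\begin{definition}[Baseline Attribution Method (BAM) \cite{lhr}]
A BAM assigns a vector $\*A(\*x,\*x',f)\in\R^m$ to every explicand $\*x\in X$, baseline $\*x'\in X$ and model $f$, with $\*A(\*x',\*x',f)=\*0$.
\end{definition}

We drop arguments that are clear from context. With $\omega_{r}(k)=k!(r-k-1)!/r!$ and $v(S)=f(\*x_S;\*x'_{M\setminus S})$, the two standard methods are
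\begin{align*}
\mathrm{IG}_i&=(x_i-x_i')\int_0^1\partial_if(\*x'+t(\*x-\*x'))\,dt,\\
\mathrm{BS}_i&=\sum_{S\subseteq M\setminus i}\omega_m(|S|)\,\big(v(S\cup i)-v(S)\big).
\end{align*}

\subsection{Axioms}

We call the following six properties the \emph{basic axioms}. BShap has them all, and so does IG on smooth models.
\begin{itemize}
\item \emph{Completeness:} $\sum_iA_i=f(\*x)-f(\*x')$.
\item \emph{Dummy:} $A_i=0$ if $f$ does not depend on feature $i$.
\item \emph{Symmetry:} relabeling the features, along with their ranges, relabels the attributions.
\item \emph{Locality:} $\*A$ depends only on the values of $f$ in the box with opposite corners $\*x'$ and $\*x$.
\item \emph{Homogeneity:} $\*A(cf+k)=c\*A(f)$ for $c>0$ and $k\in\R$.
\item \emph{Disjoint additivity:} $\*A(f+h)=\*A(f)+\*A(h)$ if $f$ and $h$ depend on disjoint sets of features.
\end{itemize}
A BAM is \emph{additive} if the last identity holds for all $f$ and $h$. Under the basic axioms, a model $\sum_if_i(x_i)$ receives the attributions $f_i(x_i)-f_i(x_i')$, and a grove of additive models \cite{chenye} is explained one block at a time.

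\subsection{Individual and pairwise monotonicity}

As in \cite{chen}, monotonic features are coded to be increasing, by a change of sign if necessary. Two features that are compared are assumed to be both continuous or both counts.

\begin{definition}[Monotonicity]
Let $\*y\in X$ and $c>0$ range over all choices that keep the arguments of $f$ in $X$. The model $f$ is
\begin{enumerate}
\item \emph{individually monotonic} in $\alpha$ if always $f(\*y+c\*e_\alpha)\ge f(\*y)$;
\item \emph{weakly monotonic} in $\beta$ over $\gamma$ if $f(\*y+c\*e_\beta)\ge f(\*y+c\*e_\gamma)$ whenever $y_\beta=y_\gamma$;
\item \emph{strongly monotonic} in $\beta$ over $\gamma$ if always $f(\*y+c\*e_\beta)\ge f(\*y+c\*e_\gamma)$.
\end{enumerate}
\end{definition}

In \cite{chen} the features of a pair must also be individually monotonic. Our positive results do not need this, and the models in our negative result satisfy it.

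\section{Preserving Monotonicity}

\subsection{The Price-Sweep Method}

We first put the baseline at the origin. Let $\*d\ge\*0$, with $d_j$ an integer for $j\in J$, and let $g$ be continuous on
\[
B(\*d)=\{\*u:\ \*0\le\*u\le\*d,\ u_j\in\mathbb Z\text{ for }j\in J\}.
\]
Imagine a buyer who earns $g(\*u)$ and pays $\lambda$ for each unit of each feature. As $\lambda$ falls from $+\infty$ to $-\infty$, the best purchase moves from $\*0$ to $\*d$. A feature will be credited with the signed area under its demand curve.

Ties cannot be dismissed as degenerate. If $g$ depends only on $u_1+u_2$, they are the typical case, and ASPM dictates how the credit must be split. We resolve them with the score
\[
H_\lambda(\*u)=\Big(g(\*u)-\lambda|\*u|,\ -\!\!\sum_{i\in C,\,d_i>0}\!\frac{u_i^2}{d_i},\ p_1(\*u),\dots,p_m(\*u)\Big),
\]
where $p_k(\*u)=\sum_{i\in C}u_i^k$. Scores are compared lexicographically. Let $K_\lambda$ be the set of maximizers of $H_\lambda$ on $B(\*d)$. It is nonempty, because it results from successively maximizing continuous functions on compact sets. It is finite, because by Newton's identities $p_1,\dots,p_m$ determine the continuous coordinates up to order. This is the only purpose of the $p_k$.

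Put
\[
w(\*u)=\prod_{j\in J}\binom{d_j}{u_j},\qquad \kappa_\lambda(\*u)=\ind\{\*u\in K_\lambda\}.
\]
Let $\*U$ be a random point with probabilities proportional to $w(\*u)\kappa_\lambda(\*u)$. The \emph{demand} at price $\lambda$ is $\*q(\lambda)=\E\,\*U$, and we set
\begin{equation}\label{eq:psi}
\Psi_i(\*d,g)=\int_{-\infty}^{\infty}\big(q_i(\lambda)-d_i\ind\{\lambda<0\}\big)\,d\lambda .
\end{equation}
Note that $\Psi_i=0$ if $d_i=0$. For a general explicand, we first move the features that lie above the baseline and then those that lie below it.

\begin{definition}[\textbf{Price Sweep (PS)}]\label{def:ps}
Let $\*d^+=(\*x-\*x')_+$, $\*d^-=(\*x'-\*x)_+$ and $\*z=\*x'+\*d^+$. With $g^+(\*u)=f(\*x'+\*u)$ and $g^-(\*u)=-f(\*z-\*u)$, define
\[
\PS_i(\*x,\*x',f)=\Psi_i(\*d^+,g^+)-\Psi_i(\*d^-,g^-).
\]
\end{definition}

The method is not told which features or pairs are monotonic.

\begin{theorem}[Main theorem]\label{thm:main}
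PS is defined for every model, explicand and baseline. It satisfies the basic axioms and preserves DIM, AIM, AWPM and ASPM.
\end{theorem}

We prove the basic axioms here. The four monotonicity axioms are stated and proved in the next four subsections.

\begin{lemma}\label{lem:psi}
(a) The integral \eqref{eq:psi} converges absolutely, and $\sum_i\Psi_i=g(\*d)-g(\*0)$.

(b) If $g$ is nondecreasing in $u_i$, then $q_i(\lambda)=d_i$ for $\lambda<0$, and hence $\Psi_i=\int_0^\infty q_i\,d\lambda\ge0$. If $g$ is nonincreasing in $u_i$, then $q_i(\lambda)=0$ for $\lambda>0$.
\end{lemma}

\begin{proof}
(a) We first check that $\*q$ is measurable. By the measurable maximum theorem, maximizing a jointly continuous function over a measurable correspondence with nonempty compact values in $\R^m$ gives another such correspondence. By Castaing's theorem, such a correspondence has measurable selections $\*v_1,\*v_2,\dots$ that are dense in each of its values. Both results are in \cite[Chapter 18]{ab}. Apply the first one $m+2$ times to reach $K_\lambda$, and then the second. Since $K_\lambda$ is finite, the $\*v_n(\lambda)$ exhaust it. A sum over $K_\lambda$ is thus a sum over the $n$ with $\*v_n(\lambda)\ne\*v_k(\lambda)$ for all $k<n$, so $\*q$ is measurable.

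The function $V(\lambda)=\max_{\*u}(g(\*u)-\lambda|\*u|)$ is convex and Lipschitz. For $\*u\in K_\lambda$ and any $\mu$, we have $V(\mu)\ge V(\lambda)-(\mu-\lambda)|\*u|$. Hence $V'(\lambda)=-|\*q(\lambda)|$ wherever $V$ is differentiable.

For $\lambda>0$ and $\*u\in K_\lambda$, we have $g(\*0)\le V(\lambda)\le g(\*u)$ and $|\*u|\le(\max g-\min g)/\lambda$. By continuity, $V(\lambda)\to g(\*0)$ as $\lambda\to\infty$. The same argument at the corner $\*d$ gives $V(\lambda)+\lambda|\*d|\to g(\*d)$ as $\lambda\to-\infty$. Therefore
\begin{align*}
\int_0^\infty|\*q|\,d\lambda&=V(0)-g(\*0),\\
\int_{-\infty}^0(|\*d|-|\*q|)\,d\lambda&=V(0)-g(\*d).
\end{align*}
As $0\le q_i\le d_i$, this proves absolute convergence. Subtracting the two lines gives the sum.

(b) In the first case, if $\lambda<0$ and $u_i<d_i$, raising $u_i$ to $d_i$ strictly increases $g(\*u)-\lambda|\*u|$. In the second, if $\lambda>0$ and $u_i>0$, lowering $u_i$ to $0$ does so.
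\end{proof}

\begin{theorem}\label{thm:basic}
PS satisfies the basic axioms.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:psi}(a), the attributions sum to
\[
\big(f(\*z)-f(\*x')\big)-\big(f(\*z)-f(\*x)\big)=f(\*x)-f(\*x').
\]
For a dummy feature both parts of Lemma~\ref{lem:psi}(b) apply, so the integrand in \eqref{eq:psi} vanishes for $\lambda\neq0$. Symmetry and locality are immediate from the construction. Replacing $g$ by $cg+k$ replaces $\*q(\lambda)$ by $\*q(\lambda/c)$, which gives homogeneity.

Finally, let $g=g_1(\*u_S)+g_2(\*u_{M\setminus S})$. The score is a function of $\*u_S$ plus a function of $\*u_{M\setminus S}$. The lexicographic order is total and invariant under translation, so $K_\lambda$ is the product of the two sets of maximizers. The weight $w$ factorizes as well. Thus $\*q_S$ does not depend on $g_2$, and for $i\in S$ we get $\Psi_i(\*d,g)=\Psi_i(\*d,g_1)$, while $\Psi_i(\*d,g_2)=0$ by dummy. The case $i\notin S$ is symmetric. Applying this to $g^+$ and $g^-$ gives disjoint additivity.
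\end{proof}

\subsection{Demand Individual Monotonicity}

\begin{definition}[\textbf{DIM} \cite{fm,chen}]
A BAM preserves DIM if, whenever $f$ is individually monotonic in $\alpha$ and $\*x^*=\*x+c\*e_\alpha\in X$ with $c>0$,
\begin{equation}\label{eq:dim}
A_\alpha(\*x^*,\*x',f)\ge A_\alpha(\*x,\*x',f).
\end{equation}
\end{definition}

PS has this property because a buyer who is allowed more of one feature never responds by taking less of it.

\begin{lemma}\label{lem:demand}
Let $\*d^*=\*d+c\*e_\alpha$ with $c>0$, and let $g$ be continuous on $B(\*d^*)$. The demands $\*q$ on $B(\*d)$ and $\*q^*$ on $B(\*d^*)$ satisfy $q^*_\alpha(\lambda)\ge q_\alpha(\lambda)$ for every $\lambda$.
\end{lemma}

\begin{proof}
A star marks the objects that belong to $\*d^*$. We may assume $d_\alpha>0$.

Let $\alpha\in C$. Suppose that $\*u\in K_\lambda$ and $\*v\in K^*_\lambda$ have $v_\alpha<u_\alpha$. Then $\*v\in B(\*d)$, so $H_\lambda(\*u)-H_\lambda(\*v)$ is lexicographically nonnegative. The vector $H^*_\lambda(\*u)-H^*_\lambda(\*v)$ is obtained from it by adding
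\[
(u_\alpha^2-v_\alpha^2)\Big(\frac1{d_\alpha}-\frac1{d^*_\alpha}\Big)>0
\]
to the second entry. It is therefore lexicographically positive, which contradicts $\*v\in K^*_\lambda$. So $v_\alpha\ge u_\alpha$ for all such pairs, and the claim follows by averaging.

Let $\alpha\in J$. Now $H_\lambda^*=H_\lambda$ on $B(\*d)$. If $K^*_\lambda$ misses $B(\*d)$, then $q^*_\alpha>d_\alpha\ge q_\alpha$. Otherwise the two maximal scores agree, so $\kappa_\lambda^*=\kappa_\lambda$ on $B(\*d)$. On that set $w^*(\*u)=r(u_\alpha)w(\*u)$, where
\[
r(k)=\prod_{l=0}^{k-1}\frac{d^*_\alpha-l}{d_\alpha-l}
\]
is increasing on $\{0,\dots,d_\alpha\}$. Two increasing functions of one random variable have nonnegative covariance, so
\[
\E[U^*_\alpha\mid U^*_\alpha\le d_\alpha]=\frac{\E[U_\alpha r(U_\alpha)]}{\E[r(U_\alpha)]}\ge q_\alpha .
\]
On the complementary event, $U^*_\alpha>d_\alpha\ge q_\alpha$.
\end{proof}

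\begin{theorem}\label{thm:dim}
DIM holds for PS.
\end{theorem}

\begin{proof}
If $g$ is nondecreasing in $u_\alpha$, Lemmas~\ref{lem:psi}(b) and~\ref{lem:demand} show that $\Psi_\alpha(\*d,g)$ is nondecreasing in $d_\alpha$. Both $g^+$ and $g^-$ are nondecreasing in $u_\alpha$.

If $x'_\alpha\le x_\alpha<x^*_\alpha$, both attributions have the form $\Psi_\alpha(\*d^+,g^+)$ with the same function $g^+$, and $\*x^*$ has the larger $d^+_\alpha$. If $x_\alpha<x^*_\alpha\le x'_\alpha$, the two explicands share $\*z$. Both attributions then have the form $-\Psi_\alpha(\*d^-,g^-)$ with the same $g^-$, and $\*x^*$ has the smaller $d^-_\alpha$. In both cases \eqref{eq:dim} follows. If $x_\alpha<x'_\alpha<x^*_\alpha$, combine the two cases by passing through the value $x'_\alpha$.
\end{proof}

\subsection{Average Individual Monotonicity}

\begin{definition}[\textbf{AIM} \cite{chen}]
A BAM preserves AIM if $A_\alpha\ge0$ whenever $f$ is individually monotonic in $\alpha$ and $\*x\ge\*x'$.
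\end{definition}

\begin{theorem}
AIM holds for PS, even if only $x_\alpha\ge x'_\alpha$ is assumed.
\end{theorem}

\begin{proof}
Here $\PS_\alpha=\Psi_\alpha(\*d^+,g^+)$, which is nonnegative by Lemma~\ref{lem:psi}(b).
\end{proof}

\subsection{Average Weak Pairwise Monotonicity}

\begin{definition}[\textbf{AWPM} \cite{chen}]
A BAM preserves AWPM if $A_\beta\ge A_\gamma$ whenever $f$ is weakly monotonic in $\beta$ over $\gamma$ and $x_\beta=x_\gamma>x'_\beta=x'_\gamma$.
\end{definition}

The results of \cite{chen} on AWPM are proved for $\*x'=\*0$. That paper also shows, with a model of the form $f_1(x_1)+f_2(x_2)$, that the per-unit comparison can fail when $x'_\beta\ne x'_\gamma$. Its example applies to every BAM with the basic axioms, so equal baselines are necessary.

\begin{theorem}\label{thm:awpm}
AWPM holds for PS.
\end{theorem}

\begin{proof}
Take $\*d=\*d^+$ and $g=g^+$, so that $d_\beta=d_\gamma$. Let $R$ exchange the coordinates $\beta$ and $\gamma$. It preserves $B(\*d)$, $|\*u|$, $w$, and all entries of the score after the first. If $u_\beta<u_\gamma$, weak monotonicity with $c=u_\gamma-u_\beta$ and $\*y=\*x'+\*u-c\*e_\gamma$ gives $g(R\*u)\ge g(\*u)$. Hence $\kappa_\lambda(R\*u)\ge\kappa_\lambda(\*u)$. Pairing $\*u$ with $R\*u$, we find that $q_\beta-q_\gamma$ is a positive multiple of
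\[
\sum_{\*u:\,u_\beta<u_\gamma}(u_\gamma-u_\beta)\,w(\*u)\,\big(\kappa_\lambda(R\*u)-\kappa_\lambda(\*u)\big)\ge0,
\]
a sum with finitely many nonzero terms. Now integrate over $\lambda$.
\end{proof}

\subsection{Average Strong Pairwise Monotonicity}

\begin{definition}[\textbf{ASPM} \cite{chen}]
A BAM preserves ASPM if, whenever $f$ is strongly monotonic in $\beta$ over $\gamma$, $x_\beta>x'_\beta$ and $x_\gamma>x'_\gamma$,
\begin{equation}\label{eq:aspm}
\frac{A_\beta}{x_\beta-x'_\beta}\ge\frac{A_\gamma}{x_\gamma-x'_\gamma}.
\end{equation}
\end{definition}

\begin{theorem}\label{thm:aspm}
ASPM holds for PS.
\end{theorem}

\begin{proof}
Take $\*d=\*d^+$ and $g=g^+$. By \eqref{eq:psi},
\[
\frac{\Psi_\beta}{d_\beta}-\frac{\Psi_\gamma}{d_\gamma}=\int_{-\infty}^\infty\Big(\frac{q_\beta}{d_\beta}-\frac{q_\gamma}{d_\gamma}\Big)d\lambda ,
\]
and we show that the integrand is nonnegative. For $c>0$ put $T_c\*u=\*u+c(\*e_\beta-\*e_\gamma)$. If $\*u$ and $T_c\*u$ lie in $B(\*d)$, strong monotonicity gives $g(T_c\*u)\ge g(\*u)$. So this transfer never lowers the first entry of the score.

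Let $\beta,\gamma\in C$, and suppose that some $\*u\in K_\lambda$ has $u_\beta/d_\beta<u_\gamma/d_\gamma$. Then $u_\beta<d_\beta$ and $u_\gamma>0$, so $T_c\*u\in B(\*d)$ for small $c$. The second entry of $H_\lambda(T_c\*u)$ has derivative $2(u_\gamma/d_\gamma-u_\beta/d_\beta)>0$ at $c=0$. This contradicts $\*u\in K_\lambda$. Hence $U_\beta/d_\beta\ge U_\gamma/d_\gamma$ always.

Let $\beta,\gamma\in J$. The map $\*u\mapsto\*v=T_1\*u$ is a bijection from $\{u_\beta<d_\beta,\ u_\gamma>0\}$ onto $\{v_\beta>0,\ v_\gamma<d_\gamma\}$. It changes no entry of the score after the first, so $\kappa_\lambda(\*v)\ge\kappa_\lambda(\*u)$. The identity $\binom nk(n-k)=\binom n{k+1}(k+1)$, used in both coordinates, gives
\[
w(\*u)\,u_\gamma(d_\beta-u_\beta)=w(\*v)\,v_\beta(d_\gamma-v_\gamma).
\]
Multiplying by $\kappa_\lambda(\*u)\le\kappa_\lambda(\*v)$ and summing, we obtain
\[
\E[U_\gamma(d_\beta-U_\beta)]\le\E[U_\beta(d_\gamma-U_\gamma)].
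\]
The products $U_\beta U_\gamma$ cancel, leaving $d_\beta q_\gamma\le d_\gamma q_\beta$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\subsection{Modified Shapley Values}

PS puts one price on all features, so it depends on their relative units. Features compared in a pair already share a unit, but income and a count of late payments do not. In that situation we can use the Shapley value between groups of comparable features, as in Owen's two-level value \cite{owen77}, and PS inside each group.

\begin{definition}[Grouped PS]
Let $\mathcal P$ be a partition of $M$ into $r$ groups. For $G\in\mathcal P$, put
\[
f_G(\*y_G)=\sum_{\mathcal Q\subseteq\mathcal P\setminus\{G\}}\omega_r(|\mathcal Q|)\,f\big(\*y_G;\*x_{Q};\*x'_{M\setminus(G\cup Q)}\big),
\]
where $Q$ is the union of the groups in $\mathcal Q$. For $i\in G$, define $\PS^{\mathcal P}_i(\*x,\*x',f)=\PS_i(\*x_G,\*x'_G,f_G)$.
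\end{definition}

\begin{theorem}\label{thm:group}
Grouped PS satisfies the basic axioms, where symmetry relabels $\mathcal P$ too. It preserves DIM and AIM for every feature, and AWPM and ASPM for every pair inside a group. It equals BShap when all groups are singletons.
\end{theorem}

\begin{proof}
The attributions in $G$ sum to $f_G(\*x_G)-f_G(\*x'_G)$, which is the Shapley value of $G$ in the game $\mathcal Q\mapsto v(Q)$. This gives completeness and the last claim. The map $f\mapsto f_G$ is linear, and $f_G$ is a convex combination of sections of $f$ whose coordinates outside $G$ come from $\*x$ or $\*x'$. So $f_G$ inherits dummy features, disjoint decompositions, and the three types of monotonicity within $G$. Moreover, $f_G$ does not depend on $\*x_G$. The other claims now follow from Theorem~\ref{thm:main} applied to $f_G$.
\end{proof}

PS can jump when the model changes slightly. On $\{0,1\}^2$, with $\*x'=(0,0)$ and $\*x=(1,1)$, the model $\max((1+\varepsilon)x_1,x_2)$ receives $(1+\varepsilon,0)$ for $\varepsilon>0$ and $(\frac12,\frac12)$ for $\varepsilon=0$. For count features, the jump can be removed at an explicit cost in DIM alone. Given $\tau>0$, let $\PS^\tau$ be defined like PS, but with
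\[
\kappa_\lambda(\*u)=\exp\big((g(\*u)-\lambda|\*u|)/\tau\big).
\]

\begin{theorem}\label{thm:smooth}
Let all features be counts.
\begin{enumerate}
\item[(a)] $\PS^\tau$ is continuous in $f$, satisfies the basic axioms, and preserves AIM, AWPM and ASPM.
\item[(b)] If always $f(\*y+\*e_\alpha)-f(\*y)\ge\delta$, then
\[
\PS^\tau_\alpha(\*x+\*e_\alpha)-\PS^\tau_\alpha(\*x)\ge\delta-\tau\big(1+\log(b_\alpha-a_\alpha)\big).
\]
In particular, \eqref{eq:dim} holds if the right side is nonnegative.
\item[(c)] $\PS^\tau\to\PS$ as $\tau\to0$. If $\*x\ge\*x'$, then as $\tau\to\infty$ it tends to the discrete Aumann--Shapley attribution, which treats each unit of each feature as a player and gives a feature the Shapley values of its units.
\end{enumerate}
\end{theorem}

\begin{proof}
Split each feature $i$ into $d_i$ units, and evaluate $g$ and $\kappa_\lambda$ on a set of units through its vector of counts. Draw a set $Z$ with probability proportional to $\kappa_\lambda(Z)$. Its count vector has the law of $\*U$. For a unit $k$, let $\Delta_k=g(Z\cup k)-g(Z\setminus k)$, and let $\ell(t)=1/(1+e^{-t})$. Conditioning on the other units gives
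\begin{equation}\label{eq:logit}
q_i(\lambda)=\sum_{k\text{ a unit of }i}\E\,\ell\big((\Delta_k-\lambda)/\tau\big).
\end{equation}
With $D=\max g-\min g$, it follows that
\begin{equation}\label{eq:dom}
\big|q_i(\lambda)-d_i\ind\{\lambda<0\}\big|\le d_i\min\big(1,e^{(D-|\lambda|)/\tau}\big).
\end{equation}
The function $\ell(-\lambda/\tau)-\ind\{\lambda<0\}$ is integrable and odd away from $0$. Hence
\begin{equation}\label{eq:soft}
\Psi_i=\sum_{k\text{ a unit of }i}\int_{-\infty}^\infty\E\Big[\ell\Big(\frac{\Delta_k-\lambda}\tau\Big)-\ell\Big(\frac{-\lambda}\tau\Big)\Big]d\lambda .
\end{equation}

(a) Continuity follows from \eqref{eq:dom} and dominated convergence. Dummy and AIM follow from \eqref{eq:soft}. The function $V(\lambda)=\tau\log\sum_{\*u}w(\*u)\kappa_\lambda(\*u)$ has $V'=-|\*q|$. Since $w(\*0)=w(\*d)=1$, it has the same limits as in Lemma~\ref{lem:psi}, and completeness follows as there. Symmetry and locality are clear. Disjoint additivity holds because $w\kappa_\lambda$ factorizes. The parameter $\tau$ is measured in the units of $f$, and homogeneity is understood accordingly: the substitution $\lambda\mapsto c\lambda$ gives $\PS^{c\tau}(cf+k)=c\,\PS^\tau(f)$. For counts, the proofs of Theorems~\ref{thm:awpm} and~\ref{thm:aspm} use only that $\kappa_\lambda$ does not decrease under the exchange and the transfer considered there. This is still true.

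(b) As in Theorem~\ref{thm:dim}, it suffices to compare $\Psi_\alpha$ at $d_\alpha=n-1$ and $d^*_\alpha=n$, where $1\le n\le b_\alpha-a_\alpha$ and the increments of $g$ in $u_\alpha$ are at least $\delta$. Since $\kappa^*_\lambda=\kappa_\lambda$ on $B(\*d)$, the last step of Lemma~\ref{lem:demand} gives $q^*_\alpha\ge q_\alpha$. By \eqref{eq:logit} and $\ell(t)\ge1-e^{-t}$, we also have
\[
q^*_\alpha-q_\alpha\ge q^*_\alpha-(n-1)\ge1-ne^{(\lambda-\delta)/\tau}.
\]
With $\lambda_0=\delta-\tau\log n$, the increase of $\Psi_\alpha$ is thus at least
\[
\int_{-\infty}^\infty\Big[\big(1-e^{(\lambda-\lambda_0)/\tau}\big)_+-\ind\{\lambda<0\}\Big]d\lambda=\lambda_0-\tau .
\]

(c) As $\tau\to0$, the demand converges pointwise to the demand of PS, and \eqref{eq:dom} gives the dominating function $d_i\min(1,e^{D-|\lambda|})$ for $\tau\le1$. For $\tau\to\infty$, substitute $\lambda=\tau\mu$ in \eqref{eq:soft}. Since $\ell'(t)\le e^{-|t|}$, the new integrand is bounded by $De^{D-|\mu|}$ for $\tau\ge1$. In the limit, $Z$ contains the units independently with probability $p=\ell(-\mu)$. Writing $\E_p$ for this law, the term of unit $k$ tends to
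\[
\int_{-\infty}^\infty\ell'(-\mu)\,\E_{p}[\Delta_k]\,d\mu=\int_0^1\E_p[\Delta_k]\,dp .
\]
This is Owen's formula \cite{owen72} for the Shapley value of player $k$.
\end{proof}

\subsection{The Limits of Additivity}

PS is not additive. We now show that this cannot be repaired, even approximately. For $\sigma,\rho\in(0,1]$, let $\sigma$-DIM be \eqref{eq:dim} for $\*x\ge\*x'$ with its right side multiplied by $\sigma$. Let $\rho$-ASPM be \eqref{eq:aspm} with its right side multiplied by $\rho$.

\begin{theorem}\label{thm:imp}
Let features $1$ and $2$ be continuous, and let $\*A$ satisfy completeness, dummy, $\sigma$-DIM and $\rho$-ASPM.
\begin{enumerate}
\item[(a)] If adding a function of $x_1$ alone to the model never changes $A_2$, then $\sigma+\rho\le1$.
\item[(b)] $\*A$ is not additive, however small $\sigma$ and $\rho$ are.
\end{enumerate}
Both statements remain true within the class of models that are individually monotonic in every feature.
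\end{theorem}

\begin{proof}
Fix integers $n>k\ge1$. Put the baseline and the origin at the lower corner of $X$. Measure features $1$ and $2$ in a common unit so small that $(n,1)$ lies in their range; this does not affect the hypotheses. All other features will be dummies. Write $A_i(t;f)$ for the attribution at the explicand $(t,1)$, where $0<t\le n$.

Let $F$ be a nondecreasing function of $x_1+x_2$ that vanishes at the origin. It is strongly monotonic in each of the two features over the other, so $A_1/t\ge\rho A_2$ and $A_2\ge\rho A_1/t$. Since $A_1+A_2=F(t,1)$,
\begin{equation}\label{eq:sandwich}
\frac{\rho F(t,1)}{t+\rho}\le A_2(t;F)\le\frac{F(t,1)}{1+\rho t}.
\end{equation}

(a) Take $F=(x_1+x_2-k)_+$ and $f=F-(x_1-k)_+$. By convexity of $t\mapsto t_+$, the model $f$ is nondecreasing in both features. For $t\ge k$ we have $f(t,1)=1$, and the hypothesis gives $A_1(t;f)=1-A_2(t;F)$. Applying $\sigma$-DIM between $t=k$ and $t=n$, and then \eqref{eq:sandwich}, yields
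\begin{equation}\label{eq:trade}
\sigma\,\frac{\rho k}{1+\rho k}\le1-\frac{\rho(n+1-k)}{n+\rho}.
\end{equation}
Let $n\to\infty$ and then $k\to\infty$ to obtain $\sigma\le1-\rho$.

(b) Take $F=\min(x_1+x_2,1)$ and
\[
f=\min(x_1,1)+\min(x_2,1)-F,
\]
which is nondecreasing in both features. If $\*A$ were additive, then for $t\ge1$ dummy and completeness would give $A_1(t;f)+A_1(t;F)=1$. This means $A_1(t;f)=A_2(t;F)$. Applying $\sigma$-DIM between $t=1$ and $t=n$, and then \eqref{eq:sandwich}, yields $\sigma\rho/(1+\rho)\le1/(1+\rho n)$. This is false for large $n$.
\end{proof}

\begin{remark}
For the exact axioms, $k=1$ and $n=2$ turn \eqref{eq:trade} into $\frac12\le\frac13$. So the conflict in (a) is already present for count features on $\{0,1,2\}\times\{0,1\}$.
\end{remark}

\begin{remark}
Given dummy, the hypothesis of (a) follows from additivity for two submodels that share at most one feature. Disjoint additivity in Theorem~\ref{thm:main} is optimal in this sense. The hypothesis also follows if $A_2$ depends only on the increments of the model in feature $2$. This is a consequence of Young's monotonicity axiom \cite{young} and of first-order monotonic dominance \cite{chengao,chenguo}, when they are stated with increments on our class of models. Neither can be added to Theorem~\ref{thm:main}.
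\end{remark}

\section{Examples}

All examples are exact calculations with the baseline $\*x'=\*0$.

\subsection{The Counterexamples for IG and BShap}

\begin{example}
The model $f=x_1x_2/(x_1+x_2)$, with $f(\*0)=0$, is used in \cite{fm,chen} to show that IG fails DIM: $\mathrm{IG}_1=x_1x_2^2/(x_1+x_2)^2$ decreases once $x_1>x_2$. Among inputs of a given total, $f$ is largest at the most balanced one, and on the diagonal $f(\*u)=|\*u|/4$. So the buyer takes nothing when $\lambda>1/4$, and takes all of the smaller feature when $\lambda<1/4$. By completeness,
\[
\PS_1=\begin{cases}x_1/4,&x_1\le x_2,\\ f(x_1,x_2)-x_2/4,&x_1\ge x_2,\end{cases}
\]
which is nondecreasing in $x_1$.
\end{example}

\begin{example}
The model $f=\log(1+10x_1+9x_2)$ at $\*x=(4,1)$ is used in \cite{chen} to show that BShap fails ASPM. Its attributions per unit are about $0.67$ and $1.25$. The buyer exhausts feature $1$ before taking feature $2$, and for $0\le t<1$ we have $q_2(\lambda)>t$ exactly when $\lambda<9/(41+9t)$. Hence $\PS=(\log41,\ \log\frac{50}{41})$. Per unit this is about $0.93$ and $0.20$, in the required order.
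\end{example}

\subsection{Counts of Late Payments}

For count features, \eqref{eq:psi} is a finite sum. Let $\varphi(s)=\max_{|\*u|=s}g(\*u)$. Suppose its least concave majorant has vertices at $0=s_0<\dots<s_N=|\*d|$ and slopes $\lambda_1>\dots>\lambda_N$. Let $\bar{\*u}^k$ be the $w$-weighted mean of the maximizers of $g$ on $|\*u|=s_k$. Away from the slopes, $\*q(\lambda)=\sum_k(\bar{\*u}^k-\bar{\*u}^{k-1})\ind\{\lambda<\lambda_k\}$, and so
\[
\Psi(\*d,g)=\sum_{k=1}^N\lambda_k\,(\bar{\*u}^k-\bar{\*u}^{k-1}).
\]
This takes $\prod_i(d_i+1)$ evaluations of the model, and disjoint blocks can be treated separately. The credit model of \cite{chen} has a block of three counts truncated at four, which needs at most $125$ evaluations, all at integer points.

\begin{example}
Let $x_1,x_2,x_3$ count long, medium and short delays, and let
\[
f=\min(x_1+x_2+x_3,2)+\min(x_1+x_2,1).
\]
This model is strongly monotonic in $1$ over $2$ and in $2$ over $3$. At $\*x=(3,1,2)$, BShap gives $(\frac43,\frac56,\frac56)$. Per unit this is $(\frac49,\frac56,\frac5{12})$, so a long delay is reported as much milder than a medium one.

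For PS, the vertices are at $0,1,2,6$ and the slopes are $2,1,0$. We find $\bar{\*u}^1=(\frac34,\frac14,0)$ and $\bar{\*u}^2=\frac1{14}(15,5,8)$, so $\PS=\frac1{28}(51,17,16)$. Per unit this is $\frac1{28}(17,17,8)$, as ASPM requires. One more short delay raises $\PS_3$ from $\frac47$ to $\frac23$, as DIM requires.
\end{example}

\section{Conclusion}

There is no need to choose between demand monotonicity and strong pairwise monotonicity. The price-sweep method preserves all four axioms of \cite{chen}, on continuous and discrete features, and its grouped version is a modified Shapley value of the kind requested there. The cost is additivity across overlapping submodels, which no method with these properties can keep.

Three matters remain open. (1) PS is not continuous in the model. Smoothing restores continuity for count features, but guarantees exact DIM only for models that increase by a margin. We do not know whether continuity can be added to Theorem~\ref{thm:main} outright. (2) Unlike IG and BShap, PS depends on the relative units within a group, and its DIM guarantee needs monotonic features to be coded as increasing. We do not know whether either is necessary. (3) PS requires global maximization of the model, which is cheap for small groups of counts but can be expensive in general. We have not evaluated it on trained models.

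\end{document}
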